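# Deterministic pivot rules cannot match Random-Facet on abstract complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criss-cross type algorithm with diagonal pivots repeatedly chooses among the infeasible indices of a complementary basis. The finiteness of its index selection rule rests on one property: the difference of two complementary basic solutions is never strictly sign reversing. The sign patterns with this property are the unique sink orientations of the $n$-cube.

We consider deterministic pivot rules that see only the bases visited and their infeasible indices. Such a rule may use unlimited memory and computation, and may pivot on several infeasible indices at once. We prove that every such rule needs $2^{\Omega(\sqrt{n\log n})}$ pivots on some acyclic unique sink orientation. The randomized rule Random-Facet needs at most $\exp(2\sqrt n)$ pivots in expectation on all of them. Hence, in this model, no deterministic rule comes within a polynomial of the randomized bound.

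Our instances are induced by smooth strongly convex functions. We do not claim that they come from matrices.

**Keywords:** linear complementarity problem, criss-cross algorithm, index selection rule, unique sink orientation, derandomization.

**Mathematics Subject Classification:** 90C33, 90C49, 68Q17.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the *linear complementarity problem* (LCP) asks for vectors satisfying

$$-M\mathbf u+\mathbf v=\mathbf q,\qquad \mathbf u\,\mathbf v=\mathbf 0,\qquad \mathbf u,\mathbf v\ge\mathbf 0, \tag{1}$$

where $\mathbf u\,\mathbf v$ is the coordinatewise product.

Criss-cross type algorithms move between complementary bases of (1), and an index selection rule tells them which infeasible variable to treat next. The minimal index rule can take exponentially many pivots [17]. The last-in-first-out (LIFO) and most-often-selected-variable rules consult the history of the computation instead [23, 2]. Csizmadia and Illés [4] extended these rules to sufficient matrices, and the $\mathbf s$-monotone rules of [5] form a common framework for them.

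If only diagonal pivots occur, the finiteness proof of [4] uses a single fact about $M$: two complementary basic solutions never differ by a strictly sign reversing vector. The version of their algorithm that accepts arbitrary matrices, in the spirit of [7], tests this fact along the way. It is natural to ask how fast a rule can be when this fact is all that it has to rely on, and how much the history can help.

The sign patterns with this property, which we call *sufficient sign systems*, are the unique sink orientations of cubes [20, 21]. On acyclic ones, the Random-Facet rule of Kalai [11] and of Matoušek, Sharir and Welzl [13] makes at most $\exp(2\sqrt n)$ pivots in expectation, as Gärtner [9] proved. Hansen and Zwick [10] recently gave a randomized algorithm with $\exp(\sqrt{(2+o(1))n})$ queries.

Strong lower bounds are known for particular rules. Examples are Random-Edge [14], the rule that pivots on all infeasible indices at once [19], and several history-based rules [22]. Bounds for classes of ranking-based rules appear in [6].

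Much less is known for all rules simultaneously. Schurr and Szabó [18] proved an $\Omega(n^2/\log n)$ bound for deterministic algorithms. Baligács, Disser and Mosis [3] proved $n^{\Omega(\log n)}$, even for randomized algorithms that may query arbitrary bases. These bounds lie far below $\exp(\sqrt n)$, so they leave open whether Random-Facet can be derandomized. Gärtner [8] showed that randomization helps for abstract optimization problems, but that model is more general and does not have the structure of a cube.

Our aim is to show that no deterministic pivot rule can replace Random-Facet. The precise definitions are in Section 2.

**Theorem 1.1.** *Let $n$ be sufficiently large. Take any deterministic pivot rule that sees only the bases visited and their infeasible indices, and any starting basis. There is an acyclic sufficient sign system of order $n$, induced by a smooth strongly convex function, on which the rule makes at least*

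$$2^{\,10^{-5}\sqrt{n\log n}}$$

*pivots. This holds even if a pivot may exchange any nonempty set of infeasible indices.*

The factor $\sqrt{\log n}$ gives the separation: the bound exceeds every fixed power of $\exp(2\sqrt n)$.

The proof has two parts. First, we show that a run can be completed to an acyclic system whenever certain linear inequalities are solvable (Section 3). This adapts Afriat's construction of utility functions [1]. The link between convexity and the orthants of $\mathbb R^n$ goes back to Lawrence [12].

Second, we give an adversary whose runs satisfy these inequalities (Section 4). It keeps a stack of small sets of locked indices, and repeatedly replaces the top of the stack by one fresh set. These sets play the role of the hypersinks in [18, 14, 3]. As in [3], the guaranteed number of infeasible indices drops from one level of the recursion to the next.

Our recursion has about $\sqrt{n/\log n}$ levels and polynomial branching. As a result, the sets that must be reconciled with a single answer may have total size far above $n$, and they contradict each other on many indices. We resolve these conflicts with hidden signs, which are chosen only after the run is over.

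We use the following notation.

| | |
|---|---|
| $[n]$, $\log$ | the set $\{1,\dots,n\}$, the logarithm to base 2 |
| $\mathbf x\in\{\pm1\}^n$ | a complementary basis; $x_i=1$ if $u_i$ is basic, $x_i=-1$ if $v_i$ is basic |
| $J(\mathbf x)$ | the indices whose basic variable is negative |
| $\mathbf a\cdot\mathbf b$ | the scalar product |
| $\mathbf 1_S$, $\mathbf e_i$ | the indicator vector of $S$, the $i$th unit vector |
| $\bigcup\mathcal S$ | the union of a family $\mathcal S$ of index sets |

## 2 Sufficient sign systems

**Definition 2.1.** A *sufficient sign system* of order $n$ assigns a set $J(\mathbf x)\subseteq[n]$ to each $\mathbf x\in\{\pm1\}^n$, subject to the following condition. For all $\mathbf x\ne\mathbf y$,

$$\text{some } i \text{ with } x_i\ne y_i \text{ lies in exactly one of } J(\mathbf x),\ J(\mathbf y). \tag{2}$$

By [21], these are exactly the maps that list the outgoing edges in a unique sink orientation of the $n$-cube. In particular, exactly one basis has $J(\mathbf x)=\emptyset$. The following well-known observation [20] explains the name.

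**Lemma 2.1.** *Let $M$ be a P-matrix, and suppose that no basic variable of a complementary basis of (1) is zero. Then the sets $J(\mathbf x)$ form a sufficient sign system.*

*Proof.* Let $(\mathbf u',\mathbf v')$ and $(\mathbf u'',\mathbf v'')$ be the basic solutions at $\mathbf x\neq\mathbf y$. Then

$$(\mathbf u'-\mathbf u'')\,M(\mathbf u'-\mathbf u'')=-\mathbf u'\mathbf v''-\mathbf u''\mathbf v'.$$

The $i$th entry is zero if $x_i=y_i$. Otherwise it is minus the product of the two basic variables with index $i$. If (2) fails, this vector is therefore nonpositive and nonzero. That is impossible for a column sufficient matrix, and so for a P-matrix. □

Thus (2) says precisely that the test of [4] for a strictly sign reversing difference never fires.

**Definition 2.2.** A *pivot* at $\mathbf x$ changes the signs of $\mathbf x$ on a nonempty subset of $J(\mathbf x)$. A system is *acyclic* if no sequence of pivots returns to its first basis.

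A *deterministic pivot rule* is any function that assigns a nonempty subset of $J_t$ to each history $(\mathbf x^0,J_0,\dots,\mathbf x^t,J_t)$ with $J_t\neq\emptyset$. On a given system, the rule is run with $J_t=J(\mathbf x^t)$ until this set is empty.

The minimal index, LIFO and most-often-selected-variable rules are of this kind, with any tie-breaking that depends only on the history. So are the rules treated in [19, 22]. Random-Facet is a randomized rule of the same kind.

## 3 A completion theorem

Let $F:\mathbb R^n\to\mathbb R$ be smooth and strongly convex. Let $\mathbf p(\mathbf x)$ be its minimizer on the orthant $\{\mathbf p: x_ip_i\ge0\text{ for all } i\}$, and put

$$J_F(\mathbf x)=\{i: p_i(\mathbf x)=0\}.$$

By the Karush–Kuhn–Tucker conditions, $\partial_iF(\mathbf p(\mathbf x))=0$ for $i\notin J_F(\mathbf x)$, and $x_i\,\partial_iF(\mathbf p(\mathbf x))\ge0$ for $i\in J_F(\mathbf x)$. We call $F$ *nondegenerate* if these inequalities are always strict. We then say that $F$ *induces* $J_F$.

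**Lemma 3.1.** *If $F$ is nondegenerate, then $J_F$ is an acyclic sufficient sign system.*

*Proof.* Let $\mathbf x\ne\mathbf y$. Then $\mathbf p(\mathbf x)\neq\mathbf p(\mathbf y)$. Otherwise, at an index with $x_i\ne y_i$, the common point would have coordinate zero and $\partial_iF$ would be both positive and negative there.

By symmetry, assume $F(\mathbf p(\mathbf y))\le F(\mathbf p(\mathbf x))$. Strict convexity gives

$$0>\nabla F(\mathbf p(\mathbf x))\cdot(\mathbf p(\mathbf y)-\mathbf p(\mathbf x))=\sum_{i\in J_F(\mathbf x)}\partial_iF(\mathbf p(\mathbf x))\,p_i(\mathbf y).$$

Hence some $i\in J_F(\mathbf x)$ has $x_ip_i(\mathbf y)<0$. For this index $y_i\ne x_i$ and $i\notin J_F(\mathbf y)$, which proves (2).

If a pivot leads from $\mathbf x$ to $\mathbf y$, then $\mathbf p(\mathbf x)$ lies in the orthant of $\mathbf y$ and is not its minimizer. So every pivot strictly decreases $F(\mathbf p(\cdot))$. □

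**Theorem 3.2.** *Let $(\mathbf x^t,J_t)$, $0\le t<N$, be given. Suppose that there are vectors $\mathbf p^t,\mathbf g^t\in\mathbb R^n$ such that*

(a) *$x^t_ip^t_i>0$ and $g^t_i=0$ for $i\notin J_t$;*

(b) *$p^t_i=0$ and $x^t_ig^t_i<0$ for $i\in J_t$;*

(c) *$\mathbf g^s\cdot\mathbf p^t>0$ whenever $s<t$.*

*Then some nondegenerate smooth strongly convex function $F$ satisfies $J_F(\mathbf x^t)=J_t$ for all $t$.*

*Proof.* We first choose numbers $\alpha_t$ and $\lambda_t>0$ such that

$$\alpha_s-\lambda_s\,\mathbf g^s\cdot\mathbf p^t<\alpha_t\qquad\text{for all } s\ne t. \tag{3}$$

We go through the indices in decreasing order. At index $t$, take $\alpha_t$ so large that (3) holds for all $s>t$. Then take $\lambda_t$ so large that $\alpha_t-\lambda_t\mathbf g^t\cdot\mathbf p^s<\alpha_s$ for all $s>t$. This is possible by (c).

For $\delta>0$ put

$$F_0(\mathbf p)=\max_t\ \bigl\{\alpha_t-\lambda_t\,\mathbf g^t\cdot\mathbf p+\delta\|\mathbf p-\mathbf p^t\|^2\bigr\}.$$

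This function is strongly convex. Since $\mathbf g^t\cdot\mathbf p^t=0$, inequality (3) shows that for small $\delta$ only the $t$th term attains the maximum near $\mathbf p^t$.

Convolve $F_0$ with a smooth even probability density of sufficiently small support. This gives a smooth strongly convex $F_1$ with $\nabla F_1(\mathbf p^t)=-\lambda_t\mathbf g^t$. By (a) and (b), the point $\mathbf p^t$ minimizes $F_1$ on the orthant of $\mathbf x^t$. It is nonzero outside $J_t$, and the partial derivatives are nonzero on $J_t$.

Finally, let $F(\mathbf p)=F_1(\mathbf p)+\boldsymbol\xi\cdot\mathbf p$. Fix $i\in Z\subseteq[n]$. The minimizer of $F$ on the subspace $\{\mathbf p:p_j=0\text{ for } j\in Z\}$ does not depend on $\xi_i$. So $\partial_iF$ vanishes there only for a null set of vectors $\boldsymbol\xi$. Every $\mathbf p(\mathbf x)$ is such a minimizer, with $Z=J_F(\mathbf x)$. Hence $F$ is nondegenerate for almost all $\boldsymbol\xi$.

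The orthant minimizers depend continuously on $\boldsymbol\xi$. For small $\boldsymbol\xi$, the nonzero coordinates and nonzero partial derivatives found above stay nonzero, and so $J_F(\mathbf x^t)=J_t$. □

## 4 The lower bound

From now on we fix a deterministic pivot rule and a starting basis, and assume that $n$ is large. Put

$$H=\Bigl\lfloor\frac1{2560}\sqrt{\frac n{\log n}}\Bigr\rfloor,\qquad \rho=\frac1{256H},\qquad k=2\rho n,\qquad \mu=\rho^2n,$$

$$b=\lfloor n^{1/20}\rfloor,\qquad h_0=\lfloor n^{3/10}\rfloor,\qquad f=\lceil n^{1/4}\rceil,\qquad s_\ell=\frac n4-16k\ell\quad(1\le\ell\le H).$$

Then

$$100\log n\le\mu\le200\log n,\qquad k\ge\sqrt n,\qquad kH=\frac n{128},\qquad \frac n8\le s_\ell\le\frac n4. \tag{4}$$

We use three standard facts. If $Y$ is a sum of independent $0$–$1$ variables, then

$$\Pr[Y\le \mathbb EY/2]\le\exp(-\mathbb EY/8),\qquad \Pr[Y\ge z]\le2^{-z}\ \text{ for } z\ge6\,\mathbb EY,$$

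see [15].

The third fact is the asymmetric local lemma [16]. Suppose that each of finitely many events has probability at most $1/8$, and is mutually independent of all the others except some whose probabilities sum to at most $1/4$. Then with positive probability none of the events occurs.

### 4.1 The adversary

The adversary invents the sets $J_t$ while the rule is running. It maintains a list of pairwise disjoint index sets, called *locks*, whose union is denoted by $\Lambda$. A locked index is never announced as infeasible, so its sign does not change while it is locked.

The list is initially empty, and the adversary calls Round$(H)$.

```
Round(ℓ)
Begin
  m := the current length of the list
  For j = 1, ..., b do                                    (a stage)
    If ℓ > 1 then Round(ℓ − 1)
    For ε = +1, −1 do                                     (a phase of sign ε)
      While D := {i ∉ Λ : x_i = −ε} has at least s_ℓ elements do
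        announce J := D and let the rule pivot
      Endwhile
      If a pivot was made in this phase then
        take an index i changed by its last pivot; append {i}     (a pin)
      choose Q(ε) ⊆ {i ∉ Λ : x_i = ε} by Lemma 4.2; append Q(ε)   (a sample)
    Endfor
    T := Q(+1) ∪ Q(−1)                                    (a key)
    replace all locks after position m by T, followed by the pins of
      all phases of this call so far, in order of creation        (a merge)
  Endfor
End
```

A *round* is a single call of the procedure, and $\ell$ is its *level*. The phases, pins and keys *of* a round do not include those of its recursive calls. We write $m(R)$ for the value of $m$ in round $R$. Keys created at different merges count as different objects.

Each pivot makes $D$ smaller, so every phase ends. All samples will have at most $k$ elements.

**Lemma 4.1.** *Suppose that all samples chosen so far have at most $k$ elements.*

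(a) *If $R$ is the innermost running round, then the locks after position $m(R)$ contain at most $6k$ indices.*

(b) *We have $|\Lambda|\le n/2$.*

(c) *At least one of the two phases of each stage contains a pivot.*

*Proof.* After position $m(R)$ there are at most one key and $2b$ pins of $R$, one key and $2b$ pins left by its last recursive call, and two samples. The second sample is merged at once. Before it is appended, these locks contain at most $5k+4b\le 6k$ indices, and after the merge they contain at most $2k+2b$. This proves (a), where we regard appending the second sample and merging as one step.

Every other running round contributes at most $2k+2b$ indices. Hence $|\Lambda|\le6kH<n/2$, which is (b).

If neither phase of a stage contains a pivot, then fewer than $s_\ell$ unlocked indices have each of the two signs. This gives $n-|\Lambda|<2s_\ell\le n/2$, contrary to (b). □

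Call a phase *proper* if it contains a pivot. For a proper phase $\varphi$, let $D_\varphi$ be the last set announced in it, and let $i_\varphi\in D_\varphi$ be its pinned index. Let $R_0$ be the round of $\varphi$, let $R_1$ be the round that called $R_0$, and so on.

A key of $R_h$ created after $\varphi$ is said to be *pending for $\varphi$ at distance $h$*. A phase has at most $b$ pending keys at each distance, and at most $bH\le n$ in total.

For a fixed round $R$ and $h\ge1$, the number of phases $\varphi$ with $R\in\{R_0,\dots,R_h\}$ is at most

$$\sum_{j=0}^h2b^{\,j+1}\le4b^{\,h+1}\le n^h. \tag{5}$$

In particular, there are at most $n^H$ phases altogether.

### 4.2 Choice of the samples

Let $\varphi$ be proper and $h\ge1$. Let $X_{\varphi,h}$ be the set of indices that lie in two keys pending for $\varphi$ at two different distances, both at most $\min(h-1,h_0)$. This set is determined as soon as $R_{h-1}$ has finished.

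**Lemma 4.2.** *Each sample $Q=Q(\varepsilon)$ of each round $R$ can be chosen so that $|Q|\le k$ and the following hold. Let $\varphi$ be any earlier proper phase with $R_h=R$ for some $h\ge1$.*

(S1) *If $\varphi$ has sign $\varepsilon$, then $|Q\cap(D_\varphi\setminus X_{\varphi,h})|\ge9\mu h$.*

(S2) *For every nonempty family $\mathcal S$ of already created keys pending for $\varphi$,*

$$\Bigl|Q\cap\bigcup\mathcal S\Bigr|\le24\mu|\mathcal S|+2h\log n.$$

*Proof.* We use induction on time, so all earlier samples have these properties. Let $\ell$ be the level of $R$, and put $U=\{i\notin\Lambda:x_i=\varepsilon\}$.

We first bound $X_{\varphi,h}$. Each of its elements lies in a pending key at some distance between $1$ and $\min(h-1,h_0)$, and also in a pending key at a smaller distance. There are at most $hb$ keys of the first kind. For each of them, there are at most $bh_0$ keys of the second kind, all created earlier. Applying (S2) to both samples of each key of the first kind gives

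$$|X_{\varphi,h}|\le hb\cdot2\,(24\mu bh_0+2h_0\log n)\le50\mu b^2h_0\,h\le kh.$$

The last step uses $b^2h_0\le n^{2/5}$ and (4).

Now let $\varphi$ have sign $\varepsilon$. Its round has level $\ell-h$, so $|D_\varphi|\ge s_\ell+16kh$. The current phase has just ended, so fewer than $s_\ell$ unlocked indices have sign $-\varepsilon$.

The first $m(R)$ locks were already present during $\varphi$, and so they are disjoint from $D_\varphi$. By Lemma 4.1(a), $|D_\varphi\cap\Lambda|\le6k$. Consequently,

$$|U\cap(D_\varphi\setminus X_{\varphi,h})|\ge16kh-6k-kh\ge9kh.$$

Put each element of $U$ into $Q$ independently with probability $\rho$. We bound the probabilities of failure.

- By Markov's inequality, $|Q|>k=2\rho n$ has probability at most $1/2$.
- The quantity in (S1) has mean at least $9\rho kh=18\mu h$. So (S1) fails for a given $\varphi$ with probability at most $\exp(-18\mu h/8)\le n^{-2h}$.
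- If $|\mathcal S|=r$, the quantity in (S2) has mean at most $2kr\rho=4\mu r$. So (S2) fails for given $\varphi$ and $\mathcal S$ with probability at most $2^{-24\mu r}n^{-2h}$.

By (5), the total failure probability is at most

$$\frac12+\sum_{h\ge1}n^h\,n^{-2h}\Bigl(1+\sum_{r\ge1}n^r2^{-24\mu r}\Bigr)<1.$$

Hence a suitable $Q$ exists. □

The adversary is now fully specified. It produces a finite run $(\mathbf x^t,J_t)$, $0\le t<N$, in which every $J_t$ is nonempty. There are $b^H$ stages of level 1, so Lemma 4.1(c) gives

$$N\ge b^H. \tag{6}$$

### 4.3 Auxiliary lemmas

It remains to construct the vectors of Theorem 3.2. The run is fixed from now on. The signs chosen below are auxiliary and have no effect on it.

For a key $T$ and $i\in T$, let $\sigma_T(i)$ be the sign at which $i$ is locked. Thus $\sigma_T(i)=\varepsilon$ on the sample $Q(\varepsilon)$.

We first give each round $R$ a *local sign vector* $\mathbf c_R\in\{\pm1\}^n$. Let $\varphi$ be a proper phase of sign $\varepsilon$, and let $T$ be pending for it at distance $h\ge1$. An index $i\in T\cap D_\varphi$ is called *usable* if

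- $\sigma_T(i)=\varepsilon$ and $c_{R_h}(i)=\varepsilon$, and
- $c_{R_j}(i)=\varepsilon$ for every $j\le\min(h-1,h_0)$ such that $i$ lies in a key pending for $\varphi$ at distance $j$.

Let $W(\varphi,T)$ be the set of usable indices.

**Lemma 4.3.** *The local sign vectors can be chosen so that $|W(\varphi,T)|\ge\mu h$ for all such $\varphi$, $T$ and $h$.*

*Proof.* Choose all local signs independently and uniformly. By (S1), at least $9\mu h$ indices of $T\cap D_\varphi$ have $\sigma_T(i)=\varepsilon$ and lie outside $X_{\varphi,h}$.

For each of these, usability prescribes at most two local signs. So they are usable independently, each with probability at least $1/4$. The bad event $|W(\varphi,T)|<\mu h$ therefore has probability at most

$$\exp(-9\mu h/32)\le n^{-28h}.$$

This event depends only on $\mathbf c_{R_0},\dots,\mathbf c_{R_h}$, that is, on at most $H\le n$ vectors.

By (5), a given vector $\mathbf c_R$ is involved in at most $b\,n^h$ bad events of distance $h$. So the probabilities of all bad events involving $\mathbf c_R$ sum to at most

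$$\sum_{h\ge1}n^{h+1}n^{-28h}\le n^{-2}.$$

The events that share a vector with a given event thus have total probability at most $1/n$, and the local lemma applies. □

Fix such local signs. A key pending for $\varphi$ is called *near* if its distance is at most $h_0$, and *far* otherwise. The local signs will take care of conflicts with near keys. For conflicts among far keys we need one more vector.

Let $\mathcal S$ be a family of far keys of $\varphi$. An index is *private* in $\mathcal S$ if it lies in $W(\varphi,T)$ for some $T\in\mathcal S$ and in no other member of $\mathcal S$.

**Lemma 4.4.** *If $1\le|\mathcal S|\le f$, then $\mathcal S$ has at least $\mu h_0|\mathcal S|/2$ private indices.*

*Proof.* Order $\mathcal S$ by time of creation, and write $h(T)>h_0$ for the distance of $T$. Apply (S2) to the two samples of $T$. The number of its indices that lie in earlier members of $\mathcal S$ is at most

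$$48\mu f+4h(T)\log n\le\mu h(T)/4.$$

Here we used $f=o(h_0)$ and $\mu\ge100\log n$.

An index contained in $r\ge2$ members is counted $r-1$ times in these overlaps, and $r\le2(r-1)$. So there are at most $\sum_T\mu h(T)/2$ pairs $(T,i)$ in which $i\in T$ also lies in another member.

By Lemma 4.3, there are at least $\sum_T\mu h(T)$ pairs $(T,i)$ with $i\in W(\varphi,T)$. At least $\sum_T\mu h(T)/2$ of them give private indices, and these indices are distinct. □

**Lemma 4.5.** *There is a global sign vector $\mathbf c\in\{\pm1\}^n$ with the following property. If $\varphi$ is a proper phase of sign $\varepsilon$, and $\mathcal S$ consists of exactly $f$ of its far keys, then $c(i)=\varepsilon$ for some private index $i$ of $\mathcal S$.*

*Proof.* Choose $\mathbf c$ uniformly at random. By Lemma 4.4, a given pair $(\varphi,\mathcal S)$ fails with probability at most

$$2^{-\mu h_0f/2}\le n^{-50h_0f}.$$

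There are at most $n^{H+f}$ pairs, and $H+f\le2\sqrt n<h_0f$. □

Fix such a vector $\mathbf c$. We now attach a *weight vector* to every lock.

- A sample has weight vector $\mathbf 0$.
- The pin of a phase $\varphi$ of sign $\varepsilon$ has weight vector $\varepsilon\,\mathbf e_{i_\varphi}$.
- A key $T$ of round $R$ has the weight vector $\mathbf w_T$ that vanishes outside $T$ and is given on $T$ by

$$
w_T(i)=\begin{cases}
\sigma_T(i), & \text{if } \sigma_T(i)=c_R(i)=c(i),\\[2pt]
\sigma_T(i)/(2n), & \text{if } \sigma_T(i)=c_R(i)\ne c(i),\\[2pt]
0, & \text{if } \sigma_T(i)\neq c_R(i).
\end{cases}
$$

The weight vector of a lock is supported on that lock. Its nonzero entries have the locked signs.

**Lemma 4.6.** *For every proper phase $\varphi$ of sign $\varepsilon$, there is a vector $\mathbf a\ge\mathbf 0$ supported on $D_\varphi$ such that $\mathbf g_\varphi=\varepsilon\mathbf a$ satisfies*

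(a) *$a_{i_\varphi}>0$;*

(b) *$\mathbf g_\varphi\cdot\mathbf w_T\ge0$ for all keys $T$ pending at distance $0$;*

(c) *$\mathbf g_\varphi\cdot\mathbf w_T>0$ for all keys $T$ pending at distance at least $1$.*

*Proof.* We write the proof for $\varepsilon=1$. For $\varepsilon=-1$, reverse all signs.

The definitions of usability and of $\mathbf w_T$ give the following. If $T$ has distance $h\ge1$ and $i\in W(\varphi,T)$, then

$$w_T(i)>0,\qquad w_{T'}(i)\ge0\ \text{ for every pending } T' \text{ at distance at most }\min(h,h_0). \tag{7}$$

Indeed, if $i\in T'$, then the local sign of $i$ in the round of $T'$ is $+1$. So a negative entry of $T'$ at $i$ has been set to zero.

Start with $\mathbf a=\mathbf e_{i_\varphi}$. The index $i_\varphi$ stays pinned for the rest of $R_0$, so it lies in no key pending at distance $0$. Hence (a) and (b) hold. We now add nonnegative vectors to $\mathbf a$ in three steps. No addition decreases the product with a key at distance $0$ or with a key treated before.

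*Step 1: near keys.* Treat the keys at distances $1,\dots,h_0$ in order of increasing distance. For a key $T$, choose $i\in W(\varphi,T)$. Add a multiple of $\mathbf e_i$ large enough to make $\mathbf a\cdot\mathbf w_T>0$. By (7), this harms no key at the same or a smaller distance.

*Step 2: exceptional far keys.* Start with $\mathcal S=\emptyset$. As long as there is a far key $T\notin\mathcal S$ such that

$$c(i)=-1\quad\text{for all } i\in W(\varphi,T)\setminus\bigcup\mathcal S, \tag{8}$$

add it to $\mathcal S$.

The family never reaches size $f$. To see this, note that a private index of $\mathcal S$ belongs to $W(\varphi,T)$ for some $T\in\mathcal S$ and to no other member. So it had sign $c(i)=-1$ by (8) when $T$ was added. For $|\mathcal S|=f$ this would contradict Lemma 4.5.

Let $\mathcal S$ be the final family. By Lemma 4.4, each of its nonempty subfamilies has a private index. Repeatedly removing a member that owns one, and reversing the order of removal, we can list $\mathcal S$ as $T_1,\dots,T_r$ with indices

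$$i_j\in W(\varphi,T_j)\setminus(T_1\cup\dots\cup T_{j-1}).$$

For $j=1,\dots,r$, add a multiple of $\mathbf e_{i_j}$ large enough to make $\mathbf a\cdot\mathbf w_{T_j}>0$. This does not affect $T_1,\dots,T_{j-1}$. By (7), it harms no near key.

*Step 3: the remaining far keys.* Each far key $T\notin\mathcal S$ violates (8). So it has an index $i(T)\in W(\varphi,T)\setminus\bigcup\mathcal S$ with $c(i(T))=1$. Let $I$ be the set of all these indices.

For each such key, $w_T(i(T))=1$. Moreover, $\mathbf c$ is positive on $I$, so every negative entry of $\mathbf w_T$ on $I$ equals $-1/(2n)$. Therefore

$$\mathbf 1_I\cdot\mathbf w_T\ge1-\frac n{2n}=\frac12 .$$

The product of $\mathbf 1_I$ with the weight vector of a member of $\mathcal S$ is zero. Its product with the weight vector of a near key is nonnegative, by (7). Adding a large multiple of $\mathbf 1_I$ completes the construction. □

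The next lemma uses the last-in-first-out structure of the list.

**Lemma 4.7.** *Let $J_t$ be announced after the end of a proper phase $\varphi$. Let $\mathbf w_1,\dots,\mathbf w_r$ be the weight vectors of the locks at that moment, in list order. Then the sequence*

$$\mathbf g_\varphi\cdot\mathbf w_1,\ \dots,\ \mathbf g_\varphi\cdot\mathbf w_r$$

*has a nonzero term, and its first nonzero term is positive.*

*Proof.* A lock that was present during $\varphi$ is disjoint from $D_\varphi$, so it contributes zero. The pin of $\varphi$ contributes a positive term, by Lemma 4.6(a).

If no merge has occurred since $\varphi$, the list begins with the locks present during $\varphi$, followed by the pin of $\varphi$. The claim follows.

Otherwise $R_0$ has merged since $\varphi$, because the first merge after $\varphi$ ends the stage of $\varphi$. Let $h$ be the largest index such that $R_h$ has merged since $\varphi$, and consider the latest merge of $R_h$.

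The first $m(R_h)$ locks have been unchanged since $R_h$ began, because no round enclosing $R_h$ has merged since then. They contribute zero. The latest merge of $R_h$ placed after them a key $T$ pending at distance $h$, followed by the pins of $R_h$. These entries are still in place, since a round started later changes only the positions after them.

If $h\ge1$, the term of $T$ is positive by Lemma 4.6(c).

If $h=0$, the term of $T$ is nonnegative by Lemma 4.6(b). Next come the pins of $R_0$ created before $\varphi$. They were present during $\varphi$ and contribute zero. They are followed by the pin of $\varphi$, whose term is positive. □

### 4.4 Proof of the lower bound

*Proof of Theorem 1.1.* We verify the assumptions of Theorem 3.2 for the run produced by the adversary.

Suppose that $J_t$ is announced in a phase $\varphi$ of sign $\varepsilon$. Let $\mathbf w_1,\dots,\mathbf w_r$ be the weight vectors of the locks at that moment. Let $\mathbf y^t$ agree with $\mathbf x^t$ outside $J_t$ and vanish on $J_t$. For parameters $\zeta,\gamma>0$ put

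$$\mathbf p^t=\sum_{j=1}^r\zeta^j\mathbf w_j+\zeta^{r+1}\mathbf y^t,\qquad \mathbf g^t=\mathbf g_\varphi+\gamma\,\varepsilon\,\mathbf 1_{J_t}.$$

The locks are disjoint from $J_t$, and their weights have the signs of $\mathbf x^t$. Also $D_\varphi\subseteq J_t$, and $\mathbf x^t$ equals $-\varepsilon$ on $J_t$. Hence conditions (a) and (b) of Theorem 3.2 hold.

By Lemma 4.7, we can fix $\zeta$ so small that $\mathbf g_\varphi\cdot\mathbf p^t>0$ whenever the proper phase $\varphi$ ends before $J_t$ is announced. There are only finitely many such pairs. We can then fix $\gamma$ so small that condition (c) holds whenever $s<t$ belong to different phases.

Now let $s<t$ belong to the same phase $\varphi$. Then $D_\varphi\subseteq J_t\subsetneq J_s$, so $\mathbf g_\varphi\cdot\mathbf p^t=0$. The indices in $J_s\setminus J_t$ have been changed to sign $\varepsilon$. Thus

$$\mathbf g^s\cdot\mathbf p^t=\gamma\sum_{i\in J_s\setminus J_t}\varepsilon\,p^t_i>0,$$

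and (c) holds here as well.

Theorem 3.2 and Lemma 3.1 give an acyclic sufficient sign system $J_F$, induced by a smooth strongly convex function, with $J_F(\mathbf x^t)=J_t$ for all $t<N$. The rule is deterministic and sees only the history, so on $J_F$ it repeats its run against the adversary. It therefore makes at least $N$ pivots. By (6),

$$\log N\ge H\log b=(1-o(1))\,\frac{\sqrt{n\log n}}{51200}\ge10^{-5}\sqrt{n\log n}$$

for large $n$. □

**Corollary 4.8.** *For every constant $C$ and all sufficiently large $n$, no deterministic pivot rule in the sense of Definition 2.2 solves all acyclic sufficient sign systems of order $n$ within $\exp(C\sqrt n)$ pivots. A randomized rule with the same information that achieves this bound in expectation must use $\Omega(\sqrt{n\log n})$ random bits in the worst case.*

*Proof.* The first statement is immediate from Theorem 1.1.

For the second, suppose that the rule never uses more than $r$ random bits. Fixing these bits gives a deterministic rule. On the system that Theorem 1.1 provides for it, the randomized rule makes at least $2^{\,10^{-5}\sqrt{n\log n}-r}$ pivots in expectation. □

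## 5 Summary

We studied pivot rules that see only the signs of the complementary basic solutions they visit, on systems that pass the pairwise test behind the finiteness of criss-cross type algorithms. In this model every deterministic rule needs $2^{\Omega(\sqrt{n\log n})}$ pivots in the worst case, even on acyclic systems and even with block pivots. Random-Facet needs at most $\exp(2\sqrt n)$ pivots in expectation on the same class. So no counter vector or other record of the history can replace its random choices.

The theorem does not cover rules that use the entries of the pivot tableau, or algorithms that jump to arbitrary bases. It gives no lower bound for LCPs defined by matrices. It does show that a deterministic $\exp(O(\sqrt n))$ bound for such problems cannot be derived from property (2) and acyclicity alone.

Two questions remain. The first is whether some deterministic pivot rule attains $2^{O(\sqrt{n\log n})}$ on acyclic systems. The second is whether a superpolynomial lower bound for all criss-cross rules holds on sufficient oriented matroids, where the signs of the whole tableau are available.
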